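# Outer Trust Regions that need not grow: Augmented Lagrangian convergence with non-summable radii

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Birgin, Castelani, Martinez and Martínez for the Outer Trust-Region (OTR) Augmented Lagrangian method requires radii that tend to infinity. We show that its conclusions persist for every sequence of radii that tends to zero and has a divergent sum, provided that the reference point is chosen by a new rule and the inner tolerances are tied to the radius and the penalty parameter. Divergence of the sum is necessary. The data need only be continuously differentiable, and CPLD for the whole constraint system may be replaced by an error bound together with CPLD for the lower-level constraints. For convex lower-level sets, and with a Cauchy-type condition on the inner solver, we treat arbitrary non-summable radii. The optimality part of that result assumes a Łojasiewicz inequality. Finally, bounded radii force bounded iterates when the derivatives grow polynomially, the infeasibility is coercive and the lower-level constraints are kept satisfied.

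**Key words:** Nonlinear programming, Augmented Lagrangian method, trust regions, error bounds, greediness.

## 1 Introduction

A method that solves a sequence of subproblems can be protected against bad steps by confining each subproblem to a box around a reference point. In the Augmented Lagrangian setting the main danger is *greediness* [13]: the subproblems draw the iterates to infeasible regions where the objective function is very low. Small boxes protect better than large ones, so it is natural to ask how small they may be without loss of convergence.

Birgin, Castelani, Martinez and Martínez [9] added such boxes, called Outer Trust Regions, to the safeguarded method of [2]. Their main result (Theorem 3.1, in the numbering of the 2009 report) says the following about a cluster point of a bounded sequence of iterates.

1. It is stationary for the infeasibility if the lower-level constraints satisfy the Constant Positive Linear Dependence (CPLD) condition [18] there.
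2. It is a KKT point if it is feasible and all the constraints satisfy CPLD there.

Their radii obey $\Delta_{k+1}\ge\beta_1/R_k$ and $\Delta_{k+1}\ge\beta_2\rho_{k+1}$, where $R_k$ measures infeasibility and complementarity and $\rho_k$ is the penalty parameter. Hence $\Delta_k\to\infty$, and the theorem is proved by showing that the trust region eventually has no effect.

The theory of the method without trust regions has advanced since then. CPLD was weakened to cone continuity [7], and the feasible limit points were characterized in [4]. Bounded multipliers were obtained under the error bound and Polyak–Łojasiewicz conditions [5, 16], and the safeguards were relaxed in [10]. These stationarity results start from approximate solutions of subproblems with no trust region. To our knowledge, none covers outer trust regions that keep cutting off the steps.

That case is harder for two reasons. An iterate on the boundary of its box is not an approximate KKT point. Moreover, the multipliers and the penalty parameter are updated regardless, so the iterations do not minimize a common function. We prove the following.

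1. **Vanishing radii (Theorem 3.1).** Both properties above hold when $\Delta_k\to0$ and $\sum\Delta_k=\infty$. We keep the subproblem conditions, multiplier update and penalty rule of [9]. We change the choice of reference point and restrict the tolerances (Assumption R2). In the second property, an error bound and lower-level CPLD suffice, and they are needed only at the point considered. The theorem also contains the one in [9].

2. **Arbitrary radii (Theorem 4.1).** Suppose that the lower-level set is convex and that the inner solver does at least as well as a projected gradient path. Then $\sum\Delta_k=\infty$ is the only condition on the radii, so constant radii are allowed. For analytic constraints, a polyhedral lower-level set and bounded iterates, every feasible cluster point is an approximate KKT point, with no constraint qualification.

3. **Boundedness (Theorem 5.1).** Suppose that the radii are bounded, the iterates satisfy the lower-level constraints, the derivatives grow polynomially and the infeasibility is coercive. Then the iterates are bounded, whatever the initial penalty parameter. We give a problem in this class on which the method of [9], with subproblems solved globally, diverges for every choice of its parameters.

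Summable radii are impossible in the first two results, and constant radii are impossible in the first (Section 5.2).

Several of our tools have precedents. Diminishing non-summable radii are used in [17] for block methods that minimize a fixed function on a convex set. Returning to stored iterates recalls the watchdog technique [14]. Iterations are grouped by the value of the penalty parameter in [11]. Lemma 3.1 is the usual Carathéodory argument for CPLD [2, 18], and Lemma 3.2(b) adapts the multiplier bound of [5] to lower-level constraints. A Łojasiewicz inequality for the infeasibility appears in [8], and the length estimate in Section 4 follows [1].

Section 2 presents the algorithm and its basic properties. The main theorem is proved in Section 3, and arbitrary radii are treated in Section 4. Section 5 deals with boundedness and examples. Conclusions are given in Section 6.

**Notation**

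We write $\|\cdot\|$ for the Euclidean norm, and $P_B$ and $N_B$ for the projection onto and the normal cone to a closed convex set $B$. The letters $c$ and $C$ denote positive constants, independent of the iteration, that may change from line to line. The letter $K$ denotes an infinite set of indices.

## 2 Algorithm

We study the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le0,\ x\in\Omega, \tag{1}$$

where $\Omega=\{x\in\mathbb R^n\mid \underline h(x)=0,\ \underline g(x)\le0\}$, $h$ has $m$ components, $g$ has $p$ components, and all functions are continuously differentiable on $\mathbb R^n$. The feasible set is $\mathcal F$. Put $G=(h,g)$, $Y=\mathbb R^m\times\mathbb R^p_+$ and

$$H(x)=\|(h(x),g(x)_+)\|=\|P_Y(G(x))\|,\qquad \Phi=\tfrac12H^2,\qquad \underline H(x)=\|(\underline h(x),\underline g(x)_+)\|.$$

Given $\rho_k>0$ and $\bar y^k=(\bar\lambda^k,\bar\mu^k)\in Y$, the Powell–Hestenes–Rockafellar Augmented Lagrangian is, up to an additive constant,

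$$L_k(x)=f(x)+\frac{\|P_Y(\bar y^k+\rho_kG(x))\|^2-\|\bar y^k\|^2}{2\rho_k}. \tag{2}$$

To compare iterates we use the increasing functions

$$\omega(t)=\frac1{\log(2+1/t)},\qquad \psi(t)=\omega(t)^4,\qquad \omega(0)=\psi(0)=0.$$

For any $\alpha,C>0$ there is $t_0>0$ such that

$$Ct^\alpha+\psi(Ct^\alpha)\le\omega(t)^3\quad\text{for } t\in[0,t_0], \tag{3}$$

$$t\mapsto\psi(t)-Ct^\alpha\ \text{ is increasing on }[0,t_0]. \tag{4}$$

Indeed, $\omega(Ct^\alpha)/\omega(t)\to1/\alpha$ as $t\downarrow0$, and $\psi'(t)=4\omega(t)^5/(t(1+2t))$.

**Algorithm 2.1**

Let $\tau\in[0,1)$, $\eta>1$, $\rho_1>0$, a compact box $Y_0\subset Y$, $\bar y^1\in Y_0$ and $x^0\in\mathbb R^n$ be given. The radii $\Delta_k\in(0,\infty]$ and the positive tolerances $\varepsilon_k\to0$ may be prescribed or chosen at the start of iteration $k$.

**Step 1.** *Initialization.* Set $S=\emptyset$, $M_0=f(x^0)+\psi(H(x^0))$ and $k=1$.

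**Step 2.** *Choose the reference point.* If $H(x^{k-1})>\Delta_k$, set $\pi(k)=k-1$. Otherwise:

- add $k-1$ to $S$;
- choose $\pi(k)$ as a minimizer of $M_j$ over $j\in S$;
- if $H(x^{\pi(k)})>\Delta_k$, remove $\pi(k)$ from $S$.

Define $\bar x^{k-1}=x^{\pi(k)}$ and $B_k=\{x\mid\|x-\bar x^{k-1}\|_\infty\le\Delta_k\}$.

**Step 3.** *Solve the subproblem.* Find $x^k\in B_k$, $v^k$ and $w^k\ge0$ such that, with $\nu^k=\nabla\underline h(x^k)v^k+\nabla\underline g(x^k)w^k$,

$$\|P_{B_k}(x^k-\nabla L_k(x^k)-\nu^k)-x^k\|\le\varepsilon_k, \tag{5}$$

$$\|\underline h(x^k)\|\le\varepsilon_k,\qquad \underline g_i(x^k)\le\varepsilon_k,\qquad w_i^k=0\ \text{ if }\ \underline g_i(x^k)<-\varepsilon_k, \tag{6}$$

$$L_k(x^k)\le L_k(\bar x^{k-1}). \tag{7}$$

**Step 4.** *Estimate multipliers.* Choose $\bar y^{k+1}\in Y_0$ after computing

$$y^{k+1}=(\lambda^{k+1},\mu^{k+1})=P_Y(\bar y^k+\rho_kG(x^k)),\qquad W^k=\frac{y^{k+1}-\bar y^k}{\rho_k},\qquad R_k=\|W^k\|_\infty. \tag{8}$$

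**Step 5.** *Update the penalty parameter.* Set $\rho_{k+1}=\eta\rho_k$ if $k>1$ and $R_k>\tau R_{k-1}$. Otherwise set $\rho_{k+1}=\rho_k$.

**Step 6.** *Rate the new iterate.* Compute

$$t_k=\min\{R_k,1/\rho_k\},\qquad e_k=\omega(t_k)^3,\qquad M_k=f(x^k)+\psi(H(x^k))-\sum_{j=1}^ke_j. \tag{9}$$

Increase $k$ by one and return to Step 2.

**Remarks**

1. Steps 3–5 are those of [9], since the components of $W^k$ are $h_i(x^k)$ and $\max\{g_i(x^k),-\bar\mu_i^k/\rho_k\}$. Steps 2 and 6 require storage but no further function evaluations.

2. We call $\pi(k)$ the *parent* of $k$. Iteration $k$ is a *selection* if $H(x^{k-1})\le\Delta_k$, and is *restoring* if $H(\bar x^{k-1})>\Delta_k$. An iteration that is not a selection is restoring. Each index is the parent of at most one restoring iteration.

3. Step 3 can be completed with $x^k\in\Omega$ if $\bar x^{k-1}\in\Omega$, $\Delta_k<\infty$ and the lower-level constraints satisfy CPLD on $\Omega$. Let $B'$ be the concentric box of radius $\Delta_k-\min\{\varepsilon_k/\sqrt n,\Delta_k/2\}$. For large $C$, a minimizer of $L_k+C\operatorname{dist}(\cdot,B')^2$ on $\Omega\cap B_k$ is interior to $B_k$. It satisfies (7), and its KKT conditions give (5) and (6).

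Let $\Lambda=\max_{y\in Y_0}\|y\|$. The definitions and the nonexpansiveness of $P_Y$ give

$$H(x^k)\le\sqrt{m+p}\,R_k,\qquad R_k\le H(x^k)+\Lambda/\rho_k,\qquad \|y^{k+1}\|\le\Lambda+\rho_kH(x^k), \tag{10}$$

$$\|\nabla L_k(x)-\rho_k\nabla\Phi(x)\|\le\|\nabla f(x)\|+\Lambda\|\nabla G(x)\|. \tag{11}$$

If $X$ is compact and convex and $C_X>0$ bounds the right-hand side of (11) on $X$, then

$$\rho_k(\Phi(x)-\Phi(z))\le L_k(x)-L_k(z)+C_X\|x-z\|\qquad\text{for all }x,z\in X. \tag{12}$$

By Step 5, either $\rho_k\to\infty$ or $R_k\to0$. So, by (10), $R_k\to0$ along any subsequence that converges to a feasible point $x^*$. Also, $\mu_i^{k+1}>0$ implies that $g_i(x^k)$ is a component of $W^k$. Along such a subsequence, therefore,

$$g_i(x^*)<0\ \Longrightarrow\ \mu_i^{k+1}=0\ \text{ for large }k. \tag{13}$$

The first lemma shows that the penalty rule alone makes the corrections in (9) summable.

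**Lemma 2.1.** *If $R_k\le\bar R$ for $1\le k\le N$, then $\sum_{k\le N}e_k$ and $\sum_{k\le N}\sqrt{t_k}$ are bounded by a constant that depends only on $\bar R,\tau,\eta,\rho_1$. If $\{x^k\}$ is bounded, then $\sum e_k<\infty$, $\sum t_k<\infty$ and*

$$\Phi(x^k)\le\Phi(\bar x^{k-1})+Ct_k. \tag{14}$$

*Proof.* Let *block $i$* be the set of consecutive iterations with $\rho_k=\eta^i\rho_1$, and number its elements $j=0,1,\dots$. Unless it is the last one, element $j$ satisfies $R_k\le\tau^j\bar R$. For such an element,

$$t_k\le(\tau^j\eta^{-i}\bar R/\rho_1)^{1/2},\qquad\text{so}\qquad e_k\le C(1+i+j)^{-3}.$$

The last element, if there is one, satisfies $e_k\le C(1+i)^{-3}$. These bounds have a finite sum over $i,j\ge0$. The bound on $\sum\sqrt{t_k}$ follows because $\sqrt t\le C\omega(t)^3$ on $[0,1/\rho_1]$.

If $\{x^k\}$ is bounded, so is $\{R_k\}$. By (7) and (12), $\Phi(x^k)\le\Phi(\bar x^{k-1})+C/\rho_k$. By (10), $\Phi(x^k)\le CR_k$. Together these give (14). □

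**Lemma 2.2.** *Assume that $\{x^k\}$ is bounded and $\Delta_k\to0$. Then $\{H(x^k)\}$ converges. If the limit is positive, then $\pi(k)=k-1$ for large $k$.*

*Proof.* If there are finitely many selections, then $\pi(k)=k-1$ for large $k$, and convergence follows from Lemma 2.1.

Suppose that there are infinitely many selections $\ell$. At those that are not restoring, $H(x^{\pi(\ell)})\le\Delta_\ell$. The restoring ones have distinct parents, and $H(x^{\pi(\ell)})\le\Delta_{\pi(\ell)+1}$ because $\pi(\ell)$ was admitted to $S$. Thus $H(x^{\pi(\ell)})\to0$ along the selections. If $\ell$ is the last selection not exceeding $k$, then (14) gives

$$\Phi(x^k)\le\Phi(x^{\pi(\ell)})+C\sum_{j\ge\ell}t_j.$$

Hence $H(x^k)\to0$. □

**Lemma 2.3.** *Assume that $\|x^k-x^{k-1}\|\le D\delta_k$ for large $k$, where $\delta_k>0$ and $\sum\delta_k=\infty$. Let $\{a_k\}$ be a convergent real sequence such that $a_k\le a_{k-1}-c\delta_k$ whenever $k$ is large and $\|x^{k-1}-x^*\|\le r$, for some $r>0$. Then $x^*$ is not a cluster point of $\{x^k\}$.*

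*Proof.* Suppose that $\|x^k-x^*\|\le r/2$ with $k$ large. The sequence later leaves the ball of radius $r$, since otherwise $a_j\to-\infty$. At the first exit index $j$ we have $a_k-a_j\ge cr/(2D)$. This cannot happen for arbitrarily large $k$. □

## 3 Convergence

Define the reaction of the trust region by

$$\zeta^k=(x^k-\nabla L_k(x^k)-\nu^k)-P_{B_k}(x^k-\nabla L_k(x^k)-\nu^k).$$

If $\zeta_i^k\ne0$, the $i$-th coordinate of the projection is $\bar x_i^{k-1}+\Delta_k\operatorname{sign}\zeta_i^k$. So (5) gives

$$\|\nabla L_k(x^k)+\nu^k+\zeta^k\|\le\varepsilon_k,\qquad \langle\zeta^k,x^k-\bar x^{k-1}\rangle\ge(\Delta_k-\varepsilon_k)\|\zeta^k\|, \tag{15}$$

the second inequality for finite $\Delta_k$. We consider two alternative assumptions.

**Assumption R1.** $\zeta^k=0$ for large $k$.

**Assumption R2.** $\Delta_k\to0$ and $\sum\Delta_k=\infty$. Moreover, $\{\rho_k\varepsilon_k\}$ is bounded and $\varepsilon_k+\underline H(\bar x^{k-1})=o(\Delta_k)$.

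R1 holds for bounded sequences if $\Delta_k\to\infty$, and hence under the rules of [9]. Under R2 the trust region may be active at every iteration. The second sentence of R2 holds, for example, if the iterates lie in $\Omega$ and $\varepsilon_k=\min\{\Delta_k^2,1/\rho_k\}$. Some link between $\varepsilon_k$ and $\Delta_k$ is unavoidable, because (5) is void when $\varepsilon_k\ge2\sqrt n\Delta_k$.

A system of constraints satisfies CPLD at a feasible point if the following holds. Whenever a family of active gradients has a nontrivial vanishing combination there, with nonnegative coefficients on the inequalities, that family is linearly dependent at all nearby points. The *error bound* holds at $x^*\in\mathcal F$ if

$$\operatorname{dist}(x,\mathcal F)\le C\,(H(x)+\underline H(x))\quad\text{for all $x$ near }x^*. \tag{16}$$

CPLD for all the constraints of (1) clearly implies lower-level CPLD. It also implies (16). Indeed, CPLD implies the constant rank of the subspace component condition [6], which implies the error bound for continuously differentiable constraints [15].

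**Lemma 3.1.** *Let a system of constraints satisfy CPLD at $x^*$. For $x$ near $x^*$, let $\nu$ be a combination of the gradients at $x$ of constraints active at $x^*$, with nonnegative coefficients on the inequalities. Then $\nu$ has a representation of the same kind that involves no new constraints and whose coefficients are bounded by $C\|\nu\|$.*

*Proof.* By Carathéodory's lemma we may take a representation whose gradients are linearly independent. Suppose that the bound fails for such representations along a sequence of points tending to $x^*$. Pass to a subsequence on which the family of constraints is fixed, normalize the coefficients and take limits. We get a nontrivial vanishing combination at $x^*$ with the required signs, while the family is independent along the sequence. This contradicts CPLD. □

Suppose that $\lim_{k\in K}x^k=x^*$. By (6), $x^*\in\Omega$. If lower-level CPLD holds at $x^*$, Lemma 3.1 allows us to assume that $\|(v^k,w^k)\|\le C\|\nu^k\|$ for large $k\in K$, without changing $\nu^k$ or violating (6).

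Let also $\lim_{k\in K}z^k=x^*$ and $d^k=z^k-x^k$. Continuous differentiability gives $G(z^k)=G(x^k)+\nabla G(x^k)^Td^k+o(\|d^k\|)$, and likewise for $f,\underline h,\underline g$. It follows that

$$\langle\nabla L_k(x^k),d^k\rangle\le f(z^k)-f(x^k)+C(H(z^k)+R_k)+o(\|d^k\|)\quad\text{if $\{y^{k+1}\}_K$ is bounded}, \tag{17}$$

$$\langle\nabla H(x^k),d^k\rangle\le H(z^k)-H(x^k)+o(\|d^k\|)\quad\text{if }H(x^k)>0, \tag{18}$$

$$\langle\nu^k,d^k\rangle\le C\|\nu^k\|\,\big(\underline H(z^k)+\varepsilon_k+o(\|d^k\|)\big)\quad\text{under lower-level CPLD}. \tag{19}$$

To check these, note that $\langle y,G(z)\rangle\le\|y\|H(z)$ for $y\in Y$. For (17), use $\nabla L_k(x^k)=\nabla f(x^k)+\nabla G(x^k)y^{k+1}$ and $\langle y^{k+1},G(x^k)\rangle=\langle y^{k+1},W^k\rangle$. For (18), use $\nabla H(x^k)=\nabla G(x^k)y$ with the unit vector $y=P_Y(G(x^k))/H(x^k)$. For (19), use (6).

Finally, put

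$$s_k=\max\{1,\rho_kH(x^k)\},\qquad \xi^k=\nabla L_k(x^k)/s_k.$$

By (11), $\{\xi^k\}_K$ is bounded, and $\xi^k-\nabla H(x^k)\to0$ if $s_k\to\infty$. By (15),

$$\|\xi^k+(\nu^k+\zeta^k)/s_k\|\le\varepsilon_k. \tag{20}$$

The next two lemmas say that a weak reaction implies stationarity and a strong reaction implies progress.

**Lemma 3.2.** *Assume that $x^k\to x^*$ and $\zeta^k/s_k\to0$ along $K$, and that lower-level CPLD holds at $x^*$.*

*(a) If $H(x^*)>0$, then $x^*$ is a KKT point for minimizing $\Phi$ on $\Omega$.*

*(b) If $H(x^*)=0$, (16) holds and $\{\rho_k\varepsilon_k\}$ is bounded, then $x^*$ is a KKT point of (1).*

*Proof.* By (20), $\{\nu^k/s_k\}_K$ is bounded, and hence so is $\{(v^k,w^k)/s_k\}_K$.

(a) Since $R_k\not\to0$, we have $\rho_k\to\infty$ and $s_k\to\infty$. Thus $\nabla H(x^k)+\nu^k/s_k\to0$. Take limits along a subsequence and multiply by $H(x^*)$.

(b) Suppose that $s_k\to\infty$ along a subsequence, and write $b_k=H(x^k)$. Then $\varepsilon_k/b_k=\rho_k\varepsilon_k/s_k\to0$. Let $z^k$ be a feasible point nearest to $x^k$. By (6) and (16), $\|z^k-x^k\|=O(b_k)$. Then (20), (18) and (19) give

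$$o(b_k)=\langle\nabla H(x^k)+\nu^k/s_k,\ z^k-x^k\rangle\le-b_k+o(b_k),$$

which is impossible. So $\{s_k\}_K$ is bounded. Consequently $y^{k+1},v^k,w^k$ are bounded and $\zeta^k\to0$ on $K$. Taking limits in (15), and using (6) and (13), we obtain the KKT conditions. □

**Lemma 3.3.** *Assume R2. Suppose that $x^k\to x^*$ and $\liminf\|\zeta^k\|/s_k>0$ along $K$, and that lower-level CPLD holds at $x^*$. Then, for large $k\in K$,*

$$\langle\xi^k,\bar x^{k-1}-x^k\rangle\ge c\Delta_k. \tag{21}$$

*If also $s_k\to\infty$ along $K$, then, for large $k\in K$,*

$$H(x^k)\le H(\bar x^{k-1})-c\Delta_k. \tag{22}$$

*Proof.* By (20) and the hypothesis, $\|\nu^k\|\le C\|\zeta^k\|$ for large $k\in K$. Put $d^k=\bar x^{k-1}-x^k=O(\Delta_k)$. By (19) and R2, $\langle\nu^k,d^k\rangle\le\|\zeta^k\|\,o(\Delta_k)$. Hence (15) and (20) yield

$$\langle\xi^k,d^k\rangle\ge\frac{\|\zeta^k\|}{s_k}\big(\Delta_k-o(\Delta_k)\big)-o(\Delta_k).$$

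This proves (21). If $s_k\to\infty$, we may replace $\xi^k$ by $\nabla H(x^k)$ with an error $o(\Delta_k)$, and (22) follows from (18). □

We can now describe the iterations near a regular feasible point that is not stationary.

**Lemma 3.4.** *Assume R2 and let $\{x^k\}$ be bounded. Let $x^*\in\mathcal F$ satisfy (16) and lower-level CPLD, and suppose that it is not a KKT point. Then there are $r,c>0$ and $k_0$ such that, if $k\ge k_0$ and $\|\bar x^{k-1}-x^*\|_\infty\le r$,*

$$M_k\le M_{\pi(k)}-c\Delta_k, \tag{23}$$

$$H(x^k)\le H(\bar x^{k-1})-c\Delta_k+e_k\quad\text{if iteration $k$ is restoring}. \tag{24}$$

*Proof.* If the statement is false, there are indices $k_j\to\infty$ with $\bar x^{k_j-1}\to x^*$ at which (23) or (24) fails for $c=1/j$. So it suffices to show that every $K$ with $\lim_{k\in K}\bar x^{k-1}=x^*$ has an infinite subset on which both hold for some $c>0$.

Along $K$ we have $x^k\to x^*$. By Lemma 3.2(b), $\liminf\|\zeta^k\|/s_k>0$, so Lemma 3.3 applies. Write $a=H(\bar x^{k-1})$ and $b=H(x^k)$. Both tend to zero, and

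$$M_k-M_{\pi(k)}\le f(x^k)-f(\bar x^{k-1})+\psi(b)-\psi(a)-e_k. \tag{25}$$

After passing to a subsequence, one of two cases occurs.

*Case 1: $\{s_k\}$ is bounded.* By (10), $\{y^{k+1}\}$ is bounded and $R_k\le C/\rho_k$. Hence $R_k\le Ct_k$ and $b\le Ct_k$. From (17) and (21),

$$f(x^k)-f(\bar x^{k-1})\le Ca+Ct_k-c\Delta_k.$$

For large $k$, (4) gives $Ca\le\psi(a)$ and (3) gives $Ct_k+\psi(b)\le e_k$. So (25) implies (23). Also $b\le e_k$. At a restoring iteration $a>\Delta_k$, so (24) holds for any $c\le1$.

*Case 2: $s_k\to\infty$.* Here (22) gives (24). We have $f(x^k)-f(\bar x^{k-1})\le C\Delta_k$. By (4) and (22), $(\psi(a)-\psi(b))/\Delta_k\to\infty$. So (25) implies (23). □

We come to the main result. The idea of the proof is that one passage near a regular non-stationary point leaves a better iterate in $S$. That iterate can be replaced only by others that are at least as good, and this prevents the method from coming back.

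**Theorem 3.1.** *Let $\{x^k\}$ be a bounded sequence generated by Algorithm 2.1 under R1 or R2, and let $x^*$ be a cluster point. Then $x^*\in\Omega$ and:*

1. *If the lower-level constraints satisfy CPLD at $x^*$, then $x^*$ is a KKT point of*
$$\text{Minimize }\|h(x)\|^2+\|g(x)_+\|^2\ \text{ subject to }\ \underline h(x)=0,\ \underline g(x)\le0.$$
*In any case, $x^*$ is feasible if $\{\rho_k\}$ is bounded.*

2. *If $x^*$ is feasible, it is a KKT point of (1) under either of the following conditions:*

   *(a) the constraints of (1) satisfy CPLD at $x^*$;*

   *(b) the error bound (16) and lower-level CPLD hold at $x^*$, and $\{\rho_k\varepsilon_k\}$ is bounded.*

3. *Under R2, all cluster points have the same infeasibility $H$.*

*Under R1, parts 1 and 2 hold for any choice of the reference points among the previous iterates.*

*Proof.* Part 3 is Lemma 2.2. If $\{\rho_k\}$ is bounded, then $R_k\to0$ and $x^*$ is feasible. The rest of part 1 is trivial at feasible points, where $\nabla\Phi=0$.

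Assume R1. Parts 1 and 2(b) follow from Lemma 3.2. For 2(a), (15) gives $\nabla G(x^k)y^{k+1}+\nu^k\to-\nabla f(x^*)$ along a subsequence converging to $x^*$. By (6) and (13), Lemma 3.1 applies to this combination. It provides bounded multipliers, and we take limits. Step 2 has not been used.

From now on assume R2. Suppose that part 1 fails at an infeasible $x^*$. By Lemma 2.2, $\bar x^{k-1}=x^{k-1}$ for large $k$. Along any subsequence with $x^{k-1}\to x^*$ we have $s_k\to\infty$, and Lemmas 3.2(a) and 3.3 give (22). As at the start of the proof of Lemma 3.4, (22) then holds with a single $c$ whenever $k$ is large and $x^{k-1}$ is near $x^*$. Lemma 2.3 with $a_k=H(x^k)$ gives a contradiction.

In part 2, condition (a) now implies (b). Assume (b), and suppose that $x^*$ is not a KKT point. Take $r,c,k_0$ from Lemma 3.4 and keep them fixed. Put

$$U=\{x\mid\|x-x^*\|_\infty\le r\},\qquad M^*=f(x^*)-\sum_{j\ge1}e_j,\qquad \gamma_j=\frac1c\Big(H(x^j)+\sum_{i>j}e_i\Big).$$

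By Lemmas 2.1 and 2.2, $\gamma_j\to0$.

Call $j_0<j_1<\dots<j_q$ a *restoring chain* if $j_0\ge k_0$ and each $j_i$ with $i\ge1$ is a restoring iteration with parent $j_{i-1}$. If $x^{j_0},\dots,x^{j_{q-1}}\in U$, summing (24) gives

$$\|x^{j_q}-x^{j_0}\|_\infty\le\sum_{i=1}^q\Delta_{j_i}\le\gamma_{j_0}. \tag{26}$$

By induction, a restoring chain with $\|x^{j_0}-x^*\|_\infty+\gamma_{j_0}\le r$ stays in $U$.

*(i) There is an infinite set $K^*$ of selections along which $x^\ell\to x^*$.*

If there were finitely many selections, then $k,k+1,\dots$ would be a restoring chain for every large $k$. Starting it close to $x^*$, we would get $\sum\Delta_j<\infty$ from (26). So there are infinitely many.

Let $x^k\to x^*$ along $K$, and let $\ell=\ell(k)$ be the last selection not exceeding $k$. Then $\ell\to\infty$, and $\ell,\ell+1,\dots,k$ is a restoring chain. If some $x^j$ with $\ell\le j<k$ lies outside $U$, take the last such $j$. By (26), $\|x^k-x^j\|_\infty\le\Delta_{j+1}+\gamma_{j+1}$, which is impossible for large $k\in K$. So the chain lies in $U$ and $\|x^k-x^\ell\|_\infty\le\gamma_\ell\to0$. This proves (i).

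Along $K^*$ we have $\bar x^{\ell-1}\to x^*$ and $M_\ell\to M^*$. Therefore, by (23),

$$\liminf_{\ell\in K^*}M_{\pi(\ell)}\ge M^*. \tag{27}$$

*(ii) Some iterate well inside $U$ has a rating below $M^*$.*

Fix $\ell\in K^*$ with $\ell\ge k_0$, $\|x^\ell-x^*\|_\infty\le r/4$ and $M_\ell\le M^*+cr/8$, and such that $\Delta_k,\gamma_k\le r/4$ for all $k\ge\ell$.

Since $\ell$ is a selection, (23) shows that $M_\ell$ is strictly smaller than every rating in $S$. Hence $\pi(\ell+1)=\ell$, whether or not $\ell+1$ is a selection. By (23) again, $M_{\ell+1}$ is strictly smaller than every rating in $S\cup\{\ell\}$. Continuing in this way, we get

$$\pi(k)=k-1,\qquad M_k\le M_{k-1}-c\Delta_k$$

for $k>\ell$, as long as $x^\ell,\dots,x^{k-1}\in U$.

Since $\{M_k\}$ is bounded and $\sum\Delta_k=\infty$, there is a first $j_0>\ell$ with $\|x^{j_0}-x^*\|_\infty>r/2$. Then $\sum_{k=\ell+1}^{j_0}\Delta_k\ge r/4$, and so

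$$\|x^{j_0}-x^*\|_\infty\le3r/4,\qquad M_{j_0}\le M^*-cr/8.$$

*(iii) Such a rating is available at every later selection.*

Let $j_0<j_1<\cdots$ be the maximal restoring chain, finite or infinite, that starts at $j_0$. It is unique by Remark 2, and it stays in $U$. By (23), $M_{j_i}\le M_{j_0}$ for every $i$.

Let $k>j_0$ be a selection, and let $j_i$ be the last member of the chain smaller than $k$. Iteration $j_i+1$ is a selection, since otherwise it would be a later member of the chain smaller than $k$. So $j_i$ was added to $S$. It can be removed only at iteration $j_{i+1}\ge k$, after the parent has been chosen. Hence $j_i\in S$ when $\pi(k)$ is chosen, and

$$M_{\pi(k)}\le M_{j_i}\le M^*-cr/8.$$

This contradicts (27). □

**Remark.** Suppose that upper bounds $\bar\Delta_k>0$ with $\sum\bar\Delta_k=\infty$ are imposed on the radii. Put $d_k=\min\{1,\bar\Delta_k\}$ and $\Delta_k=d_k/(1+d_1+\dots+d_k)$. These radii respect the bounds and tend to zero, and their sum diverges by the Abel–Dini theorem. So Theorem 3.1 is compatible with every non-summable sequence of step limits.

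## 4 Convergence with arbitrary radii

Conditions (5)–(7) are too weak for radii that neither vanish nor grow (Example B below). In this section we replace them by a Cauchy-type condition. We assume that $\Omega$ is convex and $x^0\in\Omega$, and define

$$\delta_k=\min\{1,\Delta_k\},\qquad \chi(x)=\|P_\Omega(x-\nabla\Phi(x))-x\|,\qquad \chi_k(x)=\rho_k\|P_\Omega(x-\nabla L_k(x)/\rho_k)-x\|.$$

**Algorithm 4.1**

Fix $\sigma\in(0,1)$ and make three changes to Algorithm 2.1. In Step 2, always take $\pi(k)=k-1$. In Step 4, require $\bar\mu^{k+1}\le\mu^{k+1}$, as happens with the usual projection onto $[0,\mu_{\max}]^p$. Replace Step 3 by the following.

**Step 3.** Find $z_0=x^{k-1},z_1,\dots,z_N\in\Omega$, with $N\ge0$ and $\|z_i-z_0\|_\infty\le\delta_k$, such that

$$L_k(z_{i+1})\le L_k(z_i)-\sigma\chi_k(z_i)\|z_{i+1}-z_i\|\qquad(0\le i<N), \tag{28}$$

and such that $\chi_k(z_N)\le\varepsilon_k$ or $\|z_N-z_0\|_\infty\ge\delta_k/2$. Take any $x^k\in\Omega\cap B_k$ with $L_k(x^k)\le L_k(z_N)$.

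The projected gradient method completes this step. The direction $d=P_\Omega(z_i-\nabla L_k(z_i)/\rho_k)-z_i$ satisfies $\langle\nabla L_k(z_i),d\rangle\le-\chi_k(z_i)\|d\|$. So Armijo backtracking from the length $\min\{\|d\|,\delta_k/2\}$ gives (28). While $\chi_k(z_i)>\varepsilon_k$, uniform continuity of $\nabla L_k$ on compact sets bounds the accepted lengths away from zero, and hence the process is finite.

Since (7) still holds, so does Lemma 2.1. In place of a constraint qualification we use the following property of a feasible point $x^*$.

**Assumption L.** There are $\theta\in[1,2)$ and $c_0>0$ such that $\chi(x)\ge c_0H(x)^\theta$ for all $x\in\Omega$ near $x^*$.

**Lemma 4.1.** *Assumption L holds with $\theta=1$ wherever (16) holds. It holds at every feasible point if $h$ and $g$ are real analytic and $\Omega$ is a polyhedron.*

*Proof.* Let $x\in\Omega$ be infeasible and near $x^*$, and put $w=P_\Omega(x-\nabla\Phi(x))$.

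Assume (16), and let $z$ be a feasible point nearest to $x$. The argument for (18) gives $\langle\nabla\Phi(x),x-z\rangle\ge H(x)^2/2$. The projection inequality gives $\langle\nabla\Phi(x),w-z\rangle\le\langle x-w,w-z\rangle\le\chi(x)\|x-z\|$. Therefore

$$H(x)^2/2\le\chi(x)(\|\nabla\Phi(x)\|+\|x-z\|)\le C\chi(x)H(x).$$

For the second claim we use Theorem 3.1 of [12]. It says that if $\varphi$ is subanalytic, has closed domain and is continuous on it, then near a critical point $x^*$ one has $|\varphi-\varphi(x^*)|^{\theta/2}\le C\operatorname{dist}(0,\partial\varphi)$ for some $\theta<2$. We may take $\theta\ge1$. Apply this to the sum of $\Phi$ and the indicator function of $\Omega$. Since $x-\nabla\Phi(x)-w\in N_\Omega(w)$ and $\nabla\Phi$ is locally Lipschitz, we get $H(w)^\theta\le C\chi(x)$. Hence $H(x)\le H(w)+C\chi(x)\le C\chi(x)^{1/\theta}$. □

Recall that a feasible $x^*$ is an *approximate KKT* (AKKT) point [3] if the gradient of the Lagrangian tends to zero along some sequence converging to $x^*$, with inequality multipliers that are nonnegative and vanish on the constraints inactive at $x^*$. AKKT points are KKT points under the cone-continuity property [7].

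**Theorem 4.1.** *Let $\Omega$ be convex, and let $\{x^k\}$ be a bounded sequence generated by Algorithm 4.1 with $\sum\Delta_k=\infty$.*

1. *The sequence $\{H(x^k)\}$ converges, and $\chi(x^*)=0$ at every cluster point $x^*$.*

2. *Suppose that $H(x^k)\to0$ and that Assumption L holds at all cluster points. Then $\{f(x^k)\}$ converges. For each cluster point $x^*$ there are $K$ and points $u^k\in\Omega$ such that, along $K$,*
$$u^k\to x^*,\qquad \chi_k(u^k)\to0,\qquad \bar\mu_i^k=0\ \text{ whenever }g_i(x^*)<0. \tag{29}$$

3. *If, in addition to the hypotheses of part 2, $\underline h$ and $\underline g$ are affine, then every cluster point is an AKKT point. It is a KKT point if it satisfies the cone-continuity property or the error bound (16).*

*Proof.* Let $X$ be a compact convex set containing all points within $\ell_\infty$-distance 1 of the iterates. There is $D$ such that $\|x^k-z_i\|\le D\delta_k$ for every point $z_i$ of iteration $k$. Also $\sum\delta_k=\infty$. By (11),

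$$\chi_k\ge\rho_k\chi-C_X\quad\text{on }\Omega\cap X. \tag{30}$$

We first record a property of the path. Let $0<r\le1/2$ and $V=\{z\in\Omega\cap X\mid\|z-x^*\|\le2r\}$. Suppose that $\|z_0-x^*\|\le r$ and that $\chi_k\ge\beta>\varepsilon_k$ on $V$. Let $N'$ be the first index with $z_{N'}\notin V$, or $N'=N$ if there is none. The stopping rule and (28) give

$$\|z_{N'}-z_0\|\ge r\delta_k,\qquad L_k(z_i)-L_k(x^k)\ge\sigma\beta\|z_{N'}-z_i\|\quad(i\le N'). \tag{31}$$

*Part 1.* By Lemma 2.1, $\{\Phi(x^k)\}$ converges. If $\chi(x^*)>0$, then $x^*$ is infeasible and $\rho_k\to\infty$. By (30), for small $r$ and large $k$ we may use (31) with $\beta=c\rho_k$. Together with (12), this gives $\Phi(x^k)\le\Phi(x^{k-1})-c\delta_k$ whenever $k$ is large and $\|x^{k-1}-x^*\|\le r$. This contradicts Lemma 2.3.

*Part 2.* The set of cluster points is compact. So it has a neighborhood $\mathcal N$ in which $H\le1$ and Assumption L holds with common constants $\theta,c_0$. Put

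$$\kappa=2-\theta,\qquad c_1=\frac{\kappa\sigma c_0}2,\qquad A=\max\Big\{\frac{4C_X}{\sigma c_0},\ \frac{4\kappa C_XD}{c_1}\Big\}.$$

By concavity of $t\mapsto t^{\kappa/2}$, whenever $H(z)>0$ we have

$$H(x)^\kappa\le H(z)^\kappa+\kappa H(z)^{-\theta}(\Phi(x)-\Phi(z)). \tag{32}$$

Consider an iteration with $k$ large, and write $a=H(x^{k-1})$ and $b=H(x^k)$. Call a point $z$ *far* if $\rho_kH(z)^\theta>A$. Let $q$ be the first index such that $z_q$ is not far, or $q=N$ if there is none.

If $i<q$ and $z_i\in\mathcal N$, then (12), (28) and (30) give

$$\Phi(z_i)-\Phi(z_{i+1})\ge\Big(\sigma c_0H(z_i)^\theta-\frac{2C_X}{\rho_k}\Big)\|z_{i+1}-z_i\|\ge\frac{\sigma c_0}2H(z_i)^\theta\|z_{i+1}-z_i\|.$$

By (32), $H(z_{i+1})^\kappa\le H(z_i)^\kappa-c_1\|z_{i+1}-z_i\|$. Both $a$ and the distance from $z_0$ to the cluster set tend to zero. So, by induction, $z_0,\dots,z_q\in\mathcal N$ and

$$c_1\|z_i-z_0\|\le a^\kappa-H(z_i)^\kappa\qquad(i\le q). \tag{33}$$

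*Case 1: $z_q$ is far.* Then $q=N$, and $\chi_k(z_N)\ge3C_X>\varepsilon_k$ by (30). Hence $\|z_N-z_0\|\ge\delta_k/2$. By (12), (32) and (33),

$$b^\kappa\le H(z_N)^\kappa+\kappa C_XD\delta_k/A\le a^\kappa-c_1\delta_k/4.$$

Since $f(x^k)-f(x^{k-1})\le C\delta_k$, property (4) gives, for large $k$,

$$M_k\le M_{k-1}-\delta_k. \tag{34}$$

*Case 2: $z_q$ is not far.* From (2) and (8),

$$L_k\le f+\Lambda H+\tfrac12\rho_kH^2,\qquad L_k(x^k)=f(x^k)+\langle\bar y^k,W^k\rangle+\tfrac12\rho_k\|W^k\|^2\ge f(x^k)-Ct_k.$$

Here $\rho_kH(z_q)^2\le AH(z_q)^\kappa$, so (33) gives $L_k(z_q)\le f(x^{k-1})+Ca^\kappa$. With $E_k=L_k(z_q)-L_k(x^k)\ge0$, we obtain

$$f(x^k)\le f(x^{k-1})+Ca^\kappa+Ct_k-E_k.$$

By (12), $\rho_k\Phi(x^k)\le\rho_k\Phi(z_q)+C_XD\le C$. Together with (10), this gives $b\le C\sqrt{t_k}$. So (3) and (4) yield, for large $k$,

$$M_k\le M_{k-1}-a^\kappa-E_k. \tag{35}$$

By (34) and (35), the bounded sequence $\{M_k\}$ is eventually nonincreasing. Hence it converges, and so does $\{f(x^k)\}$.

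Let $x^*$ be a cluster point. Suppose that there are $r\in(0,1/2]$ and $\beta>0$ such that $\chi_k\ge\beta$ on $V$ whenever $k$ is large and $\|x^{k-1}-x^*\|\le r$. At such iterations (33) shows that $q\le N'$. In Case 2, (31) and (33) give

$$r\delta_k\le\|z_q-z_0\|+\|z_{N'}-z_q\|\le a^\kappa/c_1+E_k/(\sigma\beta).$$

So $M_k\le M_{k-1}-c\delta_k$ in both cases, which contradicts Lemma 2.3.

Thus no such $r,\beta$ exist. Letting them tend to zero, we find $K$ and $u^k\in\Omega$ with $x^{k-1}\to x^*$, $u^k\to x^*$ and $\chi_k(u^k)\to0$. The last assertion in (29) follows from (13) and $\bar\mu^k\le\mu^k$.

*Part 3.* Let $\hat y^k=P_Y(\bar y^k+\rho_kG(u^k))$. By (29), its components for constraints inactive at $x^*$ vanish for large $k\in K$. The points $\hat u^k=P_\Omega(u^k-\nabla L_k(u^k)/\rho_k)$ tend to $x^*$. Since $\Omega$ is polyhedral, $N_\Omega(\hat u^k)\subset N_\Omega(x^*)$ for large $k\in K$. Hence

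$$\operatorname{dist}\big(-\nabla f(u^k)-\nabla G(u^k)\hat y^k,\ N_\Omega(x^*)\big)\le\chi_k(u^k)\to0,$$

which is the AKKT condition. Under (16), Lemma 4.1 and (30) show that $\rho_kH(u^k)$ is bounded. Then $\{\hat y^k\}$ is bounded, and we take limits. □

**Remark.** Property (29) says that $x^*$ is a limit of approximate stationary points of the subproblems with the trust region removed. This is the kind of information on which the analysis in [4] is based. It is available here even if the trust region is active at every iteration.

## 5 Boundedness and examples

### 5.1 Protection against greediness

Theorems 3.1 and 4.1 assume bounded iterates, as does the theorem of [9]. With bounded radii this hypothesis can often be proved.

**Theorem 5.1.** *Consider sequences $\{x^k\}_{k\ge0}\subset\Omega$ generated by Algorithm 2.1 or 4.1.*

*(a) Let $\alpha>\Phi(x^0)$, and assume that $Z=\{x\in\Omega\mid\Phi(x)\le\alpha\}$ is bounded. There is $\bar\Delta>0$, depending only on the problem, $x^0,\alpha,\tau,\eta,\rho_1$ and $Y_0$, such that every sequence with $\sup\Delta_k\le\bar\Delta$ stays in $Z$.*

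*(b) Assume that all sublevel sets of $\Phi$ in $\Omega$ are bounded, and that $\|\nabla f\|$ and $\|\nabla G\|$ are bounded by a polynomial. Then every sequence with $\sup\Delta_k<\infty$ is bounded.*

*Proof.* (a) Take $\bar\Delta\le1$ and a compact convex set $X$ containing all points within $\ell_\infty$-distance 1 of $Z$. Suppose that $x^0,\dots,x^{N-1}\in Z$. Then $x^N\in X$, and by (10) the numbers $R_1,\dots,R_N$ have a bound independent of $N$ and $\bar\Delta$. By (7), (10) and (12), for $k\le N$,

$$\Phi(x^k)-\Phi(x^{\pi(k)})\le C\min\{R_k,\bar\Delta/\rho_k\}\le C\sqrt{\bar\Delta\,t_k/\rho_1}.$$

Following the parents from $N$ back to $0$ and using Lemma 2.1, we get $\Phi(x^N)\le\Phi(x^0)+C\sqrt{\bar\Delta}$, with $C$ independent of $N$ and $\bar\Delta$. For small $\bar\Delta$ this is at most $\alpha$, which completes the induction.

(b) Suppose that the sequence is unbounded. For large integers $s$, let $N_s$ be the first index with $\|x^k\|_\infty>2^s$. By (7), (10), (12) and polynomial growth, there is $q$ such that

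$$R_k\le2^{qs},\qquad \Phi(x^k)\le\Phi(x^{\pi(k)})+2^{qs}/\rho_k\qquad(1\le k\le N_s).$$

Let $T=\{k\ge1\mid R_k>1\}$. By (10), the iterates with $k\notin T$ lie in a fixed bounded set. Since $\max_{j\le k}\|x^j\|_\infty$ grows by at most $\sup\Delta_k$ per iteration, $T$ has at least $c2^s$ elements not exceeding $N_s$.

Within each block of Lemma 2.1, $R_k$ contracts by the factor $\tau$ except at the last element. So each block contains at most $Cs$ of those elements of $T$. Thus $N_s$ belongs to a block whose number is at least $c2^s/s$. Summing over blocks,

$$\sum_{k\in T,\ N_{s-1}<k\le N_s}\big(\Phi(x^k)-\Phi(x^{\pi(k)})\big)_+\le Cs\,2^{qs}\,\eta^{-c2^{s-1}/s}.$$

The right-hand side is summable in $s$. From any $k$, follow the parents back to the first index outside $T$. This shows that $\{\Phi(x^k)\}$ is bounded. Hence $\{x^k\}$ is bounded, a contradiction. □

### 5.2 Examples

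**Example A (the sum must diverge).** If the reference points are previous iterates, then $\|x^k-x^0\|_\infty\le\sum_j\Delta_j$. Suppose that the radii are prescribed and this sum is finite. Minimize $(x-a)^2$ on $\mathbb R$ from $x^0=0$, with $a>\sum_j\Delta_j$. No cluster point is stationary. So the divergence condition in R2 and in Theorem 4.1 cannot be weakened.

**Example B (constant radii need more than (5)–(7)).** Let $\Delta_k=\Delta$ for all $k$, and minimize $\sin(\pi x/\Delta)$ on $\mathbb R$ from $x^0=0$. When the reference point is $0$, the point $\Delta$ satisfies (5)–(7) exactly, and vice versa. So, for any rule that takes reference points among the previous iterates, there is a run confined to these two non-stationary points.

**Example C (the reference rule must change).** In [9], $x^k$ becomes the reference point only if $R_k$ is the smallest value so far. Let $\Delta_k\to0$, $a>2\sup\Delta_k$, $x^0=0$ and $\bar\lambda^k=0$. Minimize $(x_1-a)^2$ subject to $x_2=0$. The points $x^1=(\Delta_1,0)$ and $x^k=(\Delta_1+\Delta_k,b_k)$ for $k\ge2$ satisfy (5)–(7) if the numbers $b_k>0$ are small enough. Since $R_1=0<R_k$, the reference point remains $x^1$. The iterates converge to this non-stationary point, even if $\sum\Delta_k=\infty$.

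**Example D (growing radii do not prevent divergence).** Consider the following simplified version of Problem A in [9]:

$$\text{Minimize }-x^8\ \text{ subject to }\ x^2-1\le0,\qquad\Omega=\mathbb R.$$

Under the rules of [9], $\Delta_k\to\infty$ and $\Delta_k\ge\beta_2\rho_k$ for $k\ge2$. For finite $\Delta_k$, the box $B_k$ contains a point $z$ with $|z|\ge\Delta_k$, and there

$$L_k(z)\le-z^8+\Lambda z^2+|z|^5/(2\beta_2).$$

If the subproblems are solved globally, it follows that $f(x^k)\le L_k(x^k)+\Lambda^2/(2\rho_1)\to-\infty$. The iterates diverge for every initial point and every choice of parameters. With an infinite radius, or with a quadratic proximal term in place of the box, the subproblems are unbounded below.

Now apply Algorithm 2.1 with finite radii satisfying R2, solving the subproblems globally or not. By Theorem 5.1(b), the iterates are bounded. The derivative $\Phi'(x)=2x(x^2-1)_+$ vanishes only at feasible points, and CPLD holds at all of them. By Theorem 3.1, every cluster point is a feasible KKT point.

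## 6 Conclusions

An outer trust region need not disappear for the Augmented Lagrangian method to keep its convergence properties. With the reference rule of Algorithm 2.1 and the tolerances of R2, radii that tend to zero are admissible exactly when their sum diverges. Under the hypotheses of Section 4, the same criterion applies to all sequences of radii. Bounded radii also yield the protection against divergence stated in Theorem 5.1.

We have not studied the effect of small radii on the growth of the penalty parameter, and we report no numerical experiments. It remains open whether Assumption L can be removed from Theorem 4.1, and whether Theorem 3.1 holds under R2 when only a bounded number of iterates is stored.
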